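\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\clip}[1]{\langle #1\rangle}

\begin{document}

\title{Low-Power Capacity of an Energy Harvesting Transmitter That Pays to Sense a Slow Rayleigh Fading Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy harvesting (EH) link over a stationary Rayleigh fading channel is studied. Neither terminal is given the fading, so the transmitter learns it only by spending energy and listening to feedback. Energy arrivals are i.i.d.\ with mean $P\to0$, and the battery holds $P^{-\beta}$, with $\beta$ bounded away from zero and infinity. The Doppler spectrum may vary with $P$, subject to a non-concentration condition that covers Gauss--Markov fading, Clarke fading and all their mixtures. The Shannon capacity is shown to be $(\Gamma^2+o(1))P\log(1/P)$, where $\Gamma\in[0,1]$ is the value of an explicit path problem in a tunnel. The upper wall of the tunnel is the distribution of fading power over logarithmic time scales, and its width is $\beta$. The converse covers every code with full output feedback, while a coarse-to-fine search with one-bit replies attains the formula. Free channel state information removes exactly the upper wall. Two consequences follow. Fading spread over many time scales can deliver the full opportunistic gain for any fixed $\beta>0$, whereas a single time scale requires $\beta\ge1$. Moreover, pilots that are not adapted to earlier sensing outcomes can lose an arbitrarily large factor of capacity.
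\end{abstract}

\section{Introduction}
A transmitter that lives on harvested energy has a strong reason to wait for a good channel. Under Rayleigh fading, with a small mean power $P$, free channel state information (CSI) and unlimited storage, waiting raises the capacity from about $P$ to about $P\log(1/P)$ nats per slot \cite{bz}. An energy harvesting (EH) device has neither free CSI nor unlimited storage. Each look at the channel drains the battery, and each long wait lets it overflow.

Abad, Ercetin and G\"und\"uz \cite{aeg} brought these two effects together in a model with a two-state Markov channel, a finite battery and a costly sensing action. They described the form of an optimal policy, and found numerically that selective sensing outperforms both sensing in every slot and never sensing. Their work raises a basic question. How much of the opportunistic gain survives when CSI must be bought from a finite battery, and how does the answer depend on the memory of the channel?

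We answer this question to first order for Rayleigh fading at low power. We impose no sensing model: a pilot is a channel input like any other, and the figure of merit is the Shannon capacity with feedback. As in \cite{ztm}, the fading may slow down as $P\to0$. For independent and identically distributed (i.i.d.) arrivals, a battery polynomial in $1/P$, and every spectrum satisfying condition \eqref{eq:class} below, we obtain: $i)$ the capacity up to $o(P\log(1/P))$; $ii)$ the capacity with free CSI to the same accuracy, which isolates the price of sensing; and $iii)$ an upper bound for all schemes with non-adaptive pilots. The answer depends on how the fading power is spread over all time scales, and no single coherence time determines it.

\subsection{Related Work}
Sensing of a Gilbert--Elliott channel was treated as a decision problem in \cite{lt}, and with an energy cost and a battery in \cite{aeg}. Both works fix the available actions and rates. The capacity of the finite-battery Gaussian channel without fading is approximated within an additive constant in \cite{sno}; such a gap says little when the capacity tends to zero. Correlated fading without CSI and without feedback is studied at low power in \cite{ztm,sh,swhl}. In that setting the rate never exceeds $P$.

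The closest results concern feedback under an average power constraint. Borade and Zheng \cite{bz} showed that training achieves about $P\log T$ over block fading with a large coherence time $T\le1/P$. Agarwal and Honig \cite{ah} optimized a probing scheme with one-bit replies, Hariharan, Raghavan and Sayeed \cite{hrs} treated sparse channels, and Agarwal, Honig and Ata \cite{aha} optimized adaptive pilot power for Gauss--Markov fading in a diffusion limit. When CSI is not free, these works analyze training-based schemes. We know of no published converse that matches them over all feedback codes for $T$ well below $1/P$, and of no capacity formula that includes a battery or a general spectrum. The rate $P\log T$ is one special case of our formula.

Several of our tools come from elsewhere. Bounding mutual information through a chosen output density follows \cite{lm}. Paths in tunnels are familiar from offline transmission scheduling \cite{zm,ty}, where the tunnel lies in the time--energy plane. Sums of the form $\sum_j\sqrt{\theta_ja_j}$, and the second moment method on a tree, are standard for the generalized random energy model \cite{der,bk}. The functional $\int\sqrt{A'}$ also governs efficient search in the continuous version of that model \cite{abm}.

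\section{System Model}
\subsection{Channel and energy harvesting models}
The output in slot $t$ is
\begin{equation}
Y_t=H_tX_t+Z_t,
\end{equation}
where the $Z_t$ are i.i.d.\ $\mathcal{CN}(0,1)$. The fading $H$ is a stationary circularly symmetric Gaussian process with unit variance and spectral density $f$ on $[-1/2,1/2]$. The battery has capacity $B$, and its content obeys
\begin{equation}
|X_t|^2\le B_t,\qquad B_{t+1}=\min(B_t-|X_t|^2+E_t,\,B),
\end{equation}
from any fixed $B_1\in[0,B]$. The arrivals $E_t$ are i.i.d. Since anything above $B$ is lost, we take $E_t\in[0,B]$ and put $P=\E E_t$. Their law is otherwise arbitrary. The processes $H$, $Z$ and $E$ are independent. Logarithms are natural, and
\[
N=1/P,\qquad \lambda=\log N .
\]

Fix $\varepsilon\in(0,1)$ and $\kappa<\infty$. We assume that
\begin{gather}
B=N^{\beta},\qquad \varepsilon\le\beta\le1/\varepsilon,\label{eq:beta}\\
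\int f(\nu)\log^+\!\big(|\nu|f(\nu)\big)\,d\nu\le\kappa .\label{eq:class}
\end{gather}
Condition \eqref{eq:class} limits narrow peaks away from frequency zero. It holds with $\kappa=0$ for every spectrum that is unimodal about zero, such as flat spectra and Gauss--Markov spectra with positive correlation. The integral is unchanged by dilation of $f$ and is convex in $f$. Hence one value of $\kappa$ also covers Clarke's spectrum at every Doppler frequency, and all mixtures of these examples.

The spectrum, the exponent $\beta$ and the arrival law may all depend on $P$. Every $o(\cdot)$ refers to $P\to0$ and is uniform over them.

\subsection{Transmission protocol}
A code of length $n$ carries a uniform message $W$, independent of $(H,Z,E)$. The input $X_t$ is any function of $(W,E^{t-1},Y^{t-1})$ that respects the battery. The decoder sees only $Y^n$. The capacity $C$ is the supremum of the rates attainable with vanishing average error probability as $n\to\infty$. We compare it with two benchmarks.

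$i)$ \emph{Free CSI ($C_0$):} Both terminals also know $H_1,\dots,H_t$ in slot $t$.

$ii)$ \emph{Open-loop sensing ($C_{\rm ol}$):} Some slots are pilot slots. Their positions and inputs are determined by the message and the arrivals. The other inputs may depend on the outputs, but only on those of earlier pilot slots. This class includes never sensing and sensing on any fixed schedule.

\section{Tunnel Formulation}
Let $\sigma(x)=\int_{|\nu|>N^{-x}}f(\nu)\,d\nu$ be the fading power on time scales shorter than $N^x$. The \emph{profile} of the channel is its inverse,
\[
y(s)=\min\{x:\sigma(x)\ge s\},\qquad 0<s<1 .
\]
A \emph{path} is a non-decreasing function $A:(0,1)\to\mathbb{R}$. With $A'$ its almost-everywhere derivative, put
\[
J(A)=\int_0^1\sqrt{A'(s)}\;\mathbf 1\{0<A(s)<1\}\,ds .
\]
Writing $\clip{x}=\min(\max(x,0),1)$, we define
\begin{align}
\Gamma&=\sup\{J(A):\ y-\beta\le A\le y\},\label{eq:Gamma}\\
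\Gamma_0&=\sup\{J(A):\ y-\beta\le A\},\\
\Omega&=\sup_{0<s<1}(1-s)\clip{y(s)} .
\end{align}

The following picture motivates \eqref{eq:Gamma}. Suppose that the transmitter, by using only favorable periods, has raised its power in those periods from $N^{-1}$ to $N^{-x}$. Keeping a further fraction $N^{-a}$ of them lets it select times at which a fading component of variance $\theta$ has amplitude $\sqrt{\theta a\lambda}$. The amplitudes of different components add. A component with time scale $N^y$ receives energy $N^{y-x}$ per fade. This must be at least one for the fade to be sensed, and at most $B$ for the battery to supply it. These two requirements are the walls $y-\beta\le x\le y$.

If $A$ maps a set $S$ into an interval of length $a$, the Cauchy--Schwarz inequality gives
\begin{equation}
\int_S\sqrt{A'}\le\sqrt{|S|\,a}.\label{eq:cs}
\end{equation}
Thus $J\le1$, and adding a constant $d$ to a path changes $J$ by at most $\sqrt{|d|}$. Our first lemma shows that small movements of the walls matter little. Constants in $O(\cdot)$ depend only on $\varepsilon$ unless stated otherwise.

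\begin{lemma}\label{lem:shrink}
Let $0<d\le\varepsilon/4$, and let a path $A$ satisfy $-d\le y-A\le\beta+d$ outside a set of measure $d$. Then some path $\hat A$ satisfies $d\le y-\hat A\le\beta-d$ everywhere and $J(\hat A)\ge J(A)-O(\sqrt d)$. Consequently, for fixed $\beta$, $\Gamma$ is continuous under convergence in measure of non-decreasing profiles. So is $\Gamma_0$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:tunnel}.
\end{proof}

Next, we split the fading into finitely many bands. Fix $0<\eta<\varepsilon/20$; it will tend to zero after $P$ does. Let $m=\lceil(1+\beta)/\eta\rceil$, $w_0=1$ and $y_0=0$. For $1\le j\le m$ choose a power of two $w_j=N^{y_j}$, with $j\eta\le y_j\le j\eta+\eta/2$, such that
\begin{equation}
\int_{1/(\lambda w_j)\le|\nu|\le\lambda/w_j}f(\nu)\,d\nu=o(1).\label{eq:guard}
\end{equation}
This is possible because the candidates for $w_j$ provide on the order of $\eta\lambda/\log\lambda$ disjoint ranges of integration. Note that $y_{j+1}-y_j\le2\eta$ and $y_m\ge1+\beta$.

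Let $H^*$ be the spectral component of $H$ on $\{|\nu|f(\nu)>e^{\sqrt\lambda}\}$. By \eqref{eq:class}, its variance is at most $\kappa/\sqrt\lambda$. Among the remaining frequencies, let $H^j$ be the component on $1/w_{j+1}<|\nu|\le1/w_j$, for $0\le j\le m$, where $w_{m+1}=y_{m+1}=\infty$. These processes are independent and sum to $H$. The spectral density $f_j$ of $H^j$ satisfies
\begin{equation}
f_j\le e^{\sqrt\lambda}w_{j+1}=N^{y_{j+1}+o(1)},\qquad j<m.\label{eq:dens}
\end{equation}
Put $\theta_j=\Var H^j_t$, $\sigma_j=\sigma(y_j)$ and $\sigma_{m+1}=1$. Then $0\le\sigma_{j+1}-\sigma_j-\theta_j=o(1)$, and $y_j\le y\le y_{j+1}$ on $(\sigma_j,\sigma_{j+1})$. Finally, let
\[
l_j=\clip{y_j-\beta},\qquad u_j=\clip{y_{j+1}} .
\]

\begin{lemma}\label{lem:disc}
For small $P$ the following hold.

(a) If $a_0,\dots,a_m\ge0$ and $a_i+\dots+a_j\le u_j-l_i$ for all $i\le j$, then $\sum_j\sqrt{\theta_ja_j}\le\Gamma+O(\sqrt\eta)$.

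(b) There are $k\le m$ and $0=x_1\le\dots\le x_k=1-\eta$ such that, for $1\le j<k$,
\begin{align}
x_{j+1}&\le y_j-\eta,\label{eq:sense}\\
y_{j+1}-x_j&\le\beta-2\eta,\label{eq:store}
\end{align}
and $\sum_{j=1}^{k-1}\sqrt{\theta_j(x_{j+1}-x_j)}\ge\Gamma-O(\sqrt\eta)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:tunnel}.
\end{proof}

\section{The Capacity and the Structure of Optimal Sensing}
\subsection{General Case}
We begin with two lemmas for the converse. Fix a code with $n\ge B/P$, so that
\begin{equation}
\E\sum_{t\le n}|X_t|^2\le nP+B\le2nP.\label{eq:energy}
\end{equation}
Let $\F_r$ be the $\sigma$-field generated by $(W,E^n,Y^r)$. For $\Psi$ in the closed complex linear span of $H$, define
\[
\Psi^\sharp=\max_{0\le r\le n}\re\E[\Psi|\F_r],\qquad
e(\Psi)=\sum_{r\le n}|X_r|^2\,\big|\E[H_r\bar\Psi]\big|^2 .
\]
The first lemma says that the transmitter rarely comes to believe that $\Psi$ is large, and more rarely still if it spends little energy on slots correlated with $\Psi$.

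\begin{lemma}\label{lem:belief}
For $z>0$,
\begin{equation}
\Pr[\Psi^\sharp>z\,|\,\F_0]\le\exp(-z^2/\Var\Psi).\label{eq:tail}
\end{equation}
If $\Var\Psi\le1$ and $z\ge1$, then also
\begin{equation}
\Pr[\Psi^\sharp>z]\le e^{-\lambda^2}+\min\{1,\lambda^2\E e(\Psi)\}\,e^{-(z-1)^2}.\label{eq:cost}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:converse}.
\end{proof}

The second lemma shows that slots with a very good predicted channel carry little information if they are few or receive little energy.

\begin{lemma}\label{lem:info}
For each $t$, let $\mathcal G_t$ be a $\sigma$-field such that $X_t$ is $\mathcal G_t$-measurable and $Z_t$ is independent of $(\mathcal G_t,H)$. Put $h_t=\E[H_t|\mathcal G_t]$. For $P\le1/2$ and $\gamma\ge0$,
\[
I(W,E^n,H^n;Y^n)\le\gamma(nP+B)+9\lambda\,\E\!\!\sum_{t:\,|h_t|^2>\gamma}\!\!\min(|X_t|^2,1)+O(nP).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:converse}.
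\end{proof}

We now describe the sensing policy. It repeats, from slow to fast time scales, the step of probing, receiving one bit, and then proceeding or deferring, which is used once per decision in \cite{bz,aeg,ah}. Take $k$ and $x_j$ from Lemma \ref{lem:disc}(b), and put $a_j=x_{j+1}-x_j$. Let $F$ be the largest power of two not exceeding $N^{1+\beta-2\eta}$. By \eqref{eq:store}, $w_k$ divides $F$.

\emph{Blocks:} Cut $F$ consecutive slots into level-$k$ blocks of length $w_k$. The second half of each level-$j$ block is cut into level-$(j-1)$ blocks of length $w_{j-1}$, its children. Level-$0$ blocks are single slots, called leaves.

\emph{Probing:} To probe a block $v$ of level $j\ge1$, the transmitter sends $\sqrt{2\lambda/w_j}$ throughout its first half, at an energy cost of $\lambda$. Averaging and rescaling the outputs gives $\hat H_v$, the mean of $H$ over that half plus $\mathcal{CN}(0,1/\lambda)$ noise.

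\emph{Decisions:} Every level-$k$ block is probed and accepted. A block $v$ of level $1\le j<k$ is probed if its parent $v^+$ was accepted. It is then accepted if
\begin{equation}
\re(\hat H_v-\hat H_{v^+})+D_v\ge z_j:=\sqrt{(\theta_j+\vartheta)a_j\lambda}.\label{eq:test}
\end{equation}
Here $\vartheta=\eta^2/(m^2(2+\beta))$, and the dithers $D_v$ are i.i.d.\ $\mathcal N(0,\vartheta/2)$. They keep the acceptance rate right in bands with little power. A leaf is \emph{open} if its parent is accepted.

\begin{lemma}\label{lem:search}
There is an integer $\ell=N^{\beta-\eta+o(1)}$ such that, with probability $1-o(1)$: the probes cost at most $\ell/\lambda^3$; $|H_t|^2\le(2+\beta)\lambda$ in all $F$ slots; at least $\ell$ leaves are open; and the mean of $\re H_t$ over the first $\ell$ open leaves is at least
\[
g:=\Big(\sum_{j=1}^{k-1}\sqrt{\theta_ja_j}-3\eta\Big)\sqrt\lambda .
\]
\end{lemma}
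\begin{proof}
See Appendix \ref{app:search}.
\end{proof}

The last lemma shows that almost all harvested energy can be handed to such searches, whatever the arrival law.

\begin{lemma}\label{lem:battery}
Divide time into equal frames with mean harvest $\mu$, and let $\mu=o(b)$ and $b=o(B)$. There are an integer $K$ and a rule for declaring frames active, using only earlier arrivals in the same group of $K$ frames, with two properties. The expected fraction of active frames is $(1-o(1))\mu/b$. If the transmitter spends at most $b$ in each active frame and nothing in the others, then each active frame starts with at least $b$ in the battery.
\end{lemma}
\begin{proof}
See Appendix \ref{app:battery}.
\end{proof}

\begin{theorem}\label{thm:main}
Under \eqref{eq:beta} and \eqref{eq:class}, as $P\to0$,
\[
C=\big(\Gamma^2+o(1)\big)\,P\log\frac1P ,
\]
uniformly over the spectrum, the battery size and the i.i.d.\ arrival law. This rate is attained with one feedback bit per probe and one per frame.
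\end{theorem}

\begin{proof}
\emph{Converse.} Let $\zeta=\eta/(m+1)$. Fix $0\le i\le j\le m$ and a complex unit vector $(c_i,\dots,c_j)$. Omitting bands with zero variance, define
\[
\Psi_t=\sum_{q=i}^jc_q\frac{H^q_t}{\sqrt{\theta_q}},\qquad
z=z_{ij}=\sqrt{(u_j-l_i+\zeta)\lambda},
\]
and $\T(x)=\{t\le n:\Psi_t^\sharp>x\}$. We claim that
\begin{equation}
\E\sum_{t\in\T(z)}\min(|X_t|^2,1)\le nPN^{-\zeta+o(1)}.\label{eq:claim}
\end{equation}

The process $\Psi$ is $H$ passed through a filter $\phi$ supported on bands $i,\dots,j$, with $\int|\phi|^2f\le1$. For $j<m$, Parseval's identity and \eqref{eq:dens} give $\sum_t|\E[H_r\bar\Psi_t]|^2\le\int|\phi|^2f^2\le N^{y_{j+1}+o(1)}$. Combining this with \eqref{eq:energy} and the trivial bound $n=nPN$, we get for every $j\le m$
\begin{equation}
\sum_{t\le n}\min\{1,\lambda^2\E e(\Psi_t)\}\le nPN^{u_j+o(1)}.\label{eq:touched}
\end{equation}
Hence, by \eqref{eq:cost},
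\begin{equation}
\E|\T(z-1)|\le nPN^{l_i-\zeta+o(1)}.\label{eq:count}
\end{equation}
This proves \eqref{eq:claim} when $l_i=0$.

Suppose $l_i>0$, so that $l_i\le y_i-\beta$. Cut time into windows of $d=\lfloor w_i/\lambda\rfloor$ slots. We may append silent slots to the code so that all windows are complete. Since $\Psi$ has no frequency above $1/w_i$, we have $\Var(\Psi_t-\Psi_{t'})\le(2\pi/\lambda)^2$ within a window. Call a window rough if $(\Psi_t-\Psi_{t'})^\sharp>1$ for some pair of its slots. By \eqref{eq:tail}, this has probability at most $d^2e^{-\lambda^2/(4\pi^2)}$ given $\F_0$, which is smaller than every power of $P$.

The energy spent in a window is at most $B+S$, where $S$ is the harvest in that window and is $\F_0$-measurable. Rough windows therefore contribute negligibly to \eqref{eq:claim}. Any other window that meets $\T(z)$ lies inside $\T(z-1)$. The terms $B$ of these windows have expected sum at most
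\[
\frac Bd\,\E|\T(z-1)|\le nPN^{\beta-y_i+l_i-\zeta+o(1)}\le nPN^{-\zeta+o(1)} .
\]
By \eqref{eq:tail} applied to the first slot of each window, their terms $S$ have expected sum at most $nPe^{-(z-1)^2}\le nPN^{-\zeta+o(1)}$. This proves \eqref{eq:claim}.

For each pair $i\le j$, take a finite set of unit vectors, depending only on $\eta$ and $j-i$, such that $\|v\|\le(1+\eta)\max_c\re\sum_qc_qv_q$ for all $v$. Call slot $t$ regular if it belongs to none of the resulting sets $\T(z_{ij})$ and $|\E[H^*_t|\F_{t-1}]|\le\eta\sqrt\lambda$. Since $\Var H_t^*=o(1)$, \eqref{eq:tail} shows that the last condition fails with probability smaller than every power of $P$. Thus \eqref{eq:claim} also holds with the sum taken over all irregular slots.

In a regular slot, the numbers
\[
a'_q=\frac{|\E[H^q_t|\F_{t-1}]|^2}{(1+\eta)^2\theta_q\lambda}\qquad(a'_q=0\text{ if }\theta_q=0)
\]
satisfy $a'_i+\dots+a'_j\le u_j-l_i+\zeta$ for all $i\le j$. So Lemma \ref{lem:disc}(a) applies to the numbers $(a'_q-\zeta)^+$. As $\sum_q\sqrt{\theta_q\zeta}\le\sqrt\eta$, it follows that
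\[
|\E[H_t|\F_{t-1}]|\le\big(\Gamma+O(\sqrt\eta)\big)\sqrt\lambda .
\]
Apply Lemma \ref{lem:info} with $\mathcal G_t=\F_{t-1}$ and with $\gamma$ the square of this bound. Fano's inequality and $n\to\infty$ give $C\le(\Gamma^2+O(\sqrt\eta)+o(1))P\lambda$.

\emph{Achievability.} By Lemma \ref{lem:disc}(b), $g\ge(\Gamma-O(\sqrt\eta))\sqrt\lambda$. We may assume $g\ge\eta\sqrt\lambda$, since otherwise $\Gamma=O(\sqrt\eta)$. A frame consists of one marker slot followed by $F$ slots. Apply Lemma \ref{lem:battery} with
\[
\mu=P(F+1)=N^{\beta-2\eta+o(1)},\qquad b=\ell/\lambda^2+\ell/\lambda^3+\lambda^4=N^{\beta-\eta+o(1)} .
\]
In an active frame the transmitter sends $\lambda^2$ in the marker slot. The receiver \emph{announces} the frame, by one feedback bit, if the output has modulus above $\lambda$. An active frame is missed with probability at most $\lambda^{-2}$. An inactive frame is announced with probability $e^{-\lambda^2}$.

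In an announced active frame the transmitter runs the search, and stops if the probes would cost more than $\ell/\lambda^3$. Draw $M=\lceil\exp((1-\eta)\ell g^2/\lambda^2)\rceil$ independent uniform words in $\{\pm1\}^\ell$. To convey the word $U$, the transmitter sends $U_i/\lambda$ in the $i$th open leaf $t_i$, for $i\le\ell$. The frame costs at most $b$.

The open leaves are determined by $H$, the dithers and the noise in pilot slots. They are therefore independent of the words and of the noise in the leaves. By Lemma \ref{lem:search} and Chebyshev's inequality, with probability $1-o(1)$,
\[
\sum_iU_i\re Y_{t_i}\ge(1-o(1))\frac{\ell g}{\lambda},\qquad
\sum_i(\re Y_{t_i})^2\le(1+o(1))\frac\ell2 .
\]
The receiver looks for a unique word whose correlation reaches the first bound. By Hoeffding's inequality, any other given word does so with probability at most $\exp(-(1-o(1))\ell g^2/\lambda^2)$. Hence an active frame delivers its $M$-ary symbol with probability $1-o(1)$.

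To remove the remaining errors, use an outer $M$-ary code of length $n'$ and minimum distance above $2\eta n'$. The Gilbert--Varshamov bound provides one with at least $M^{(1-2\eta)n'}2^{-n'}$ words. Both terminals move to the next outer symbol after each announced frame. Draw the dithers and inner words afresh in every frame. By symmetry, the frame outcomes then have the same law whichever symbols are sent.

The process $H$ is mixing, because it is Gaussian and has a spectral density. So the ergodic theorem applies to successive groups of $K$ frames. Activity depends only on the arrivals. Thus, almost surely, a limiting fraction $(1+o(1))\mu/b$ of the frames is announced, and a limiting fraction $o(1)$ of these is wrong. For small fixed $P$, the outer error probability therefore tends to zero as $n'\to\infty$. Some realization of the shared randomness does as well as the average. The resulting rate is at least
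\[
(1-2\eta-o(1))\frac{\mu\log M}{b(F+1)}\ge(1-3\eta-o(1))Pg^2\ge\big(\Gamma^2-O(\sqrt\eta)-o(1)\big)P\lambda .
\]
Letting $\eta\to0$ in both bounds completes the proof.
\end{proof}

The next theorem shows that the upper wall is exactly the price of sensing.

\begin{theorem}\label{thm:free}
Under \eqref{eq:beta} and \eqref{eq:class}, $C_0=(\Gamma_0^2+o(1))P\log(1/P)$.
\end{theorem}
\begin{proof}
For the converse, repeat the argument above with $u_j=1$ for all $j$, with $\Psi^\sharp$ replaced by $\re\Psi$, and with every conditional mean replaced by the variable itself. Then \eqref{eq:tail} is the Gaussian tail bound, and it gives \eqref{eq:count} directly. The window argument is unchanged. The construction in Lemma \ref{lem:disc}(a) gives a path above $y-\beta-2\eta$, and adding $2\eta$ to it gives the bound $\Gamma_0+O(\sqrt\eta)$. Apply Lemma \ref{lem:info} with $\mathcal G_t$ generated by $\F_{t-1}$ and $H$, and note that $I(W;Y^n,H^n)\le I(W,E^n,H^n;Y^n)$.

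For achievability, add $4\eta$ to a nearly optimal path. Define $x_j$ and $k\ge1$ from it as in the proof of Lemma \ref{lem:disc}(b), and set $x_0=0$. Then \eqref{eq:store} holds for $0\le j<k$, and $\sum_{j=0}^{k-1}\sqrt{\theta_ja_j}\ge\Gamma_0-O(\sqrt\eta)$. No pilots are sent, since both terminals can compute the block means of $H$. The test \eqref{eq:test} is now applied to the leaves as well, with $\hat H_t=H_t$, and a leaf is open if it is accepted. The proof of Lemma \ref{lem:search} holds with the tested levels starting at $0$, because \eqref{eq:sense} is used only to bound the cost of the probes. The coding is unchanged.
\end{proof}

In Theorem \ref{thm:main}, each round of probes is placed according to the replies to the previous round. Our third theorem bounds what can be done without this adaptation.

\begin{theorem}\label{thm:ol}
Under \eqref{eq:beta} and \eqref{eq:class}, $C_{\rm ol}\le(\Omega+o(1))P\log(1/P)$.
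\end{theorem}
\begin{proof}
Let $\mathcal G_t$ be generated by $\F_0$ and the pilot outputs before $t$, and let $h_t=\E[H_t|\mathcal G_t]$. Given $\F_0$ the pilots are fixed, so each $\E[\Psi|\mathcal G_t]$ is centered complex Gaussian. Its variance is at most $e(\Psi)$, by \eqref{eq:tau} in Appendix \ref{app:converse}.

Put $\Psi^j_t=H^0_t+\dots+H^{j-1}_t$, with $\Psi^0_t=0$. Let $j(t)$ be the largest $j\le m$ with $e(\Psi^j_t)\le\lambda^{-2}$, where the sum defining $e$ is now restricted to pilot slots. This index is $\F_0$-measurable. By Markov's inequality and \eqref{eq:touched} applied to $\Psi^{j+1}$, the expected number of slots with $j(t)=j$ is at most $nPN^{u_j+o(1)}$; for $j=m$ this is trivial.

In such a slot, $h_t$ has conditional standard deviation at most $\lambda^{-1}+\sqrt{1-\sigma_j+o(1)}$. So $|h_t|^2$ exceeds $(1-\sigma_j+\eta)(u_j+\eta)\lambda$ with conditional probability at most $N^{-u_j-\eta}$. Since $y(s)\ge y_j$ for $s>\sigma_j$, we have $(1-\sigma_j)u_j\le\Omega+2\eta$. Hence the expected number of slots with $|h_t|^2>(\Omega+O(\eta))\lambda$ is at most $nPN^{-\eta+o(1)}$. Lemma \ref{lem:info}, Fano's inequality and $\eta\to0$ finish the proof.
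\end{proof}

\subsection{Special Cases: Finitely Many Time Scales, and the Full Gain}
Suppose that $f=\sum_{j=1}^q\pi_jf^{(j)}$, where $f^{(j)}$ is a Gauss--Markov, flat or Clarke spectrum with coherence time $N^{t_j}$. The weights $\pi_j$, the exponents $0<t_1<\dots<t_q$ and $\beta$ are fixed.

\begin{corollary}\label{cor:steps}
For such a spectrum,
\[
\lim_{P\to0}\frac{C}{P\log(1/P)}=\Big(\max\sum_{j=1}^q\sqrt{\pi_j|I_j|}\Big)^2,
\]
where the maximum is over intervals $I_j\subseteq[\clip{t_j-\beta},\clip{t_j}]$ with $I_j$ to the left of $I_{j+1}$. In particular, for a single coherence time $T=N^{t_1}$,
\begin{equation}
C=P\log^+\frac{\min(B,T)}{\max(1,PT)}+o\Big(P\log\frac1P\Big).\label{eq:single}
\end{equation}
\end{corollary}
\begin{proof}
The profile converges in measure to the step function with value $t_j$ on a step of length $\pi_j$. By Lemma \ref{lem:shrink} we may evaluate $\Gamma$ at this limit. If $\clip{A}$ spans the interval $I_j$ on step $j$, then \eqref{eq:cs} bounds the contribution of that step by $\sqrt{\pi_j|I_j|}$. A path that is linear on each step attains these bounds. For $q=1$ this gives $\Gamma^2=\clip{t_1}-\clip{t_1-\beta}$, which is \eqref{eq:single}.
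\end{proof}

By \eqref{eq:single}, memory helps until $T$ reaches $\min(B,1/P)$. It hurts beyond $\max(B,1/P)$, and the first-order gain is gone at $T=B/P$. A single time scale never gives more than $P\log B$ to this order. In contrast, $q$ equally strong scales with $t_j=j\beta$ and $q\beta\le1$ give $C\sim qP\log B$: the same battery earns its gain once on each scale.

We can also say exactly when neither the battery nor the sensing cost causes a first-order loss.

\begin{corollary}\label{cor:full}
Along any sequence of systems satisfying \eqref{eq:beta} and \eqref{eq:class} with $P\to0$, we have $C\sim P\log(1/P)$ if and only if, for every $s\in(0,1)$, the distance from $y(s)-s$ to $[0,\beta]$ tends to zero.
\end{corollary}
\begin{proof}
If the condition holds, Lemma \ref{lem:shrink} applied to $A(s)=s$ gives $\Gamma\to1$. Conversely, take paths in the tunnel with $J(A)\to1$, and let $\bar A=\clip{A}$. Then $\int(\sqrt{\bar A'}-1)^2\le2-2J(A)\to0$, so $\bar A'\to1$ in $L^1$. Since $\int_0^s\bar A'\le\bar A(s)\le1-\int_s^1\bar A'$, we get $A(s)\to s$ for each $s$. The condition follows from $0\le y-A\le\beta$.
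\end{proof}

\section{Numerical Examples}
Table \ref{tab} evaluates the three formulas for $B=P^{-1/4}$. Its entries are exact limits or bounds, normalized by $P\log(1/P)$; no simulation is involved. Multiple scales have equal power. The last column is $\min(\Gamma^2,\Omega)$ for the limiting profile. This is a valid bound because $C_{\rm ol}\le C$ and, the profiles being monotone, $\Omega$ passes to the limit.

\begin{table}[ht]
\centering
\caption{Normalized capacities for $\beta=1/4$.}\label{tab}
\begin{tabular}{lccc}
\hline
Fading & Free CSI & Adaptive sensing & Open-loop sensing\\
\hline
One scale, $t_1=1/2$ & $3/4$ & $1/4$ & $\le1/4$\\
One scale, $t_1=1$ & $1/4$ & $1/4$ & $\le1/4$\\
One scale, $t_1=5/4$ & $0$ & $0$ & $0$\\
Two scales, $t_j=j/4$ & $1$ & $1/2$ & $\le1/4$\\
Four scales, $t_j=j/4$ & $1$ & $1$ & $\le3/8$\\
$f(\nu)\propto1/\max(|\nu|,P)$ & $1$ & $1$ & $\le1/4$\\
\hline
\end{tabular}
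\end{table}

In the last row $y(s)\to s$. By Corollary \ref{cor:full}, this channel delivers the full gain for every fixed $\beta>0$. By \eqref{eq:single}, a single time scale can do so only if $\beta\ge1$.

The advantage of adaptive sensing is not bounded by any constant. Fix $\delta\in(0,1)$ and let $y_\delta(s)=\min(1,\delta/(1-s))$. Average the flat spectra on $|\nu|\le N^{-y_\delta(s)}/2$ over uniform $s$. The result is unimodal, and its profile tends to $y_\delta$. For this profile $\Omega=\delta$, while the path $A=y_\delta$ gives $\Gamma\ge\sqrt\delta\log(1/\delta)$. Hence, for every fixed $\beta>0$,
\[
\limsup_{P\to0}\frac{C_{\rm ol}}{C}\le\frac1{\log^2(1/\delta)} .
\]

\section{Conclusions}
We determined, up to $o(P\log(1/P))$, the capacity of an EH link over Rayleigh fading when all channel knowledge is paid for from the battery. The result holds for i.i.d.\ arrivals, batteries polynomial in $1/P$, and spectra satisfying \eqref{eq:class}. The sensing cost and the battery form the two walls of a tunnel, and a best path through it tells the transmitter how selective to be on each time scale. In this model, the benefit of selective sensing seen numerically in \cite{aeg} can be an arbitrarily large factor.

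The formula does not resolve terms of smaller order. In particular, for a spectrum that stays fixed as $P\to0$ it says only that $C=o(P\log(1/P))$. Batteries that grow more slowly than every power of $1/P$, and spectra that violate \eqref{eq:class}, are not covered.

\appendices
\section{Proofs of Lemmas \ref{lem:shrink} and \ref{lem:disc}}\label{app:tunnel}
\begin{proof}[Proof of Lemma \ref{lem:shrink}]
Let $\tilde A$ be the pointwise median of $y-\beta-d$, $A$ and $y+d$. It is a path, and it equals $A$ outside a set of measure $d$. So $J(\tilde A)\ge J(A)-\sqrt d$ by \eqref{eq:cs}. Put
\[
\hat A=\rho\tilde A+(1-\rho)(y-\beta/2),\qquad\rho=\frac{\beta-2d}{\beta+2d}.
\]
Then $\hat A$ is a path, $|y-\beta/2-\hat A|\le\beta/2-d$, $|\hat A-\tilde A|\le2d$, and $\hat A'\ge\rho\tilde A'$. Discard the points where $\tilde A$ is within $2d$ of $0$ or $1$. By \eqref{eq:cs}, $J(\hat A)\ge\sqrt\rho\,(J(\tilde A)-2\sqrt{2d})$, which proves the first claim.

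If two profiles differ by at most $d$ outside a set of measure $d$, this construction carries paths from either tunnel into the other. So their values of $\Gamma$ differ by $O(\sqrt d)$. For $\Gamma_0$, use the path $\max(A+d,y-\beta)$ instead.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:disc}]
(a) Let $e_j=\max_{i\le j}(l_i+a_i+\dots+a_{j-1})$. Then $l_j\le e_j$, $e_j+a_j\le u_j$, and $e_j+a_j\le e_{j+1}$ for $j<m$. Let $A$ rise linearly from $e_j$ to $e_j+a_j$ on $(\sigma_j,\sigma_{j+1}]$. This path satisfies $J(A)\ge\sum_j\sqrt{\theta_ja_j}$ and
\[
\min(1,y-\beta-2\eta)\le A\le y+2\eta .
\]
Replacing $A$ by $\max(A,y-\beta-2\eta)$ changes it only where $A=1$, and leaves $J$ unchanged. Now apply Lemma \ref{lem:shrink} with $d=2\eta$.

(b) By Lemma \ref{lem:shrink}, some path has $4\eta\le y-A\le\beta-4\eta$ and $J(A)\ge\Gamma-O(\sqrt\eta)$. For $1\le j\le m$, with $\sup\varnothing=-\infty$, put
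\[
A_j=\max\Big\{\sup_{s<\sigma_j}A(s),\ y_j-\beta+4\eta\Big\},\qquad x_j=\min(A_j^+,1-\eta).
\]
These numbers are non-decreasing in $j$, and $A_j\le y_j-4\eta$. Thus $x_1=0$. Also $x_m=1-\eta$, because $y_m\ge1+\beta$. Let $k$ be the first index with $x_k=1-\eta$. For $1\le j<k$ we have $x_{j+1}\le(y_j-2\eta)^+\le y_j-\eta$ and $x_j\ge y_j-\beta+4\eta$. These give \eqref{eq:sense} and \eqref{eq:store}.

Finally, $A\le A_j$ to the left of $\sigma_j$, and $A\ge A_j$ to its right. By \eqref{eq:cs}, the points where $A\ge1-\eta$ contribute at most $\sqrt\eta$ to $J(A)$. The others contribute at most $\sum_{j=1}^{k-1}\sqrt{(\sigma_{j+1}-\sigma_j)(x_{j+1}-x_j)}$. Replacing $\sigma_{j+1}-\sigma_j$ by $\theta_j$ changes this sum by $o(1)$.
\end{proof}

\section{Proofs of Lemmas \ref{lem:belief} and \ref{lem:info}}\label{app:converse}
\begin{proof}[Proof of Lemma \ref{lem:belief}]
Given $\F_0$ and $H$, the density of $Y^r$ is $\prod_{t\le r}\pi^{-1}\exp(-|Y_t-X_tH_t|^2)$, and $X_t$ is $\F_{t-1}$-measurable. The law of $H$ given $\F_r$ is therefore the Gaussian law that would result if the realized inputs had been fixed in advance.

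Let $M_r=\E[\Psi|\F_r]$ and $\tau_r=\Var\Psi-\Var(\Psi|\F_r)$. Then $\tau_r$ is a function of $X^r$, so it is $\F_{r-1}$-measurable. Given $\F_{r-1}$, the increment $M_r-M_{r-1}$ is $\mathcal{CN}(0,\tau_r-\tau_{r-1})$. For fixed inputs, let $\Sigma\succeq I$ be the covariance matrix of $Y^n$, and let $c_r=X_r\E[H_r\bar\Psi]$. Then
\begin{equation}
\tau_n=c^*\Sigma^{-1}c\le\|c\|^2=e(\Psi).\label{eq:tau}
\end{equation}

For real $\omega$, the process $\exp(2\omega\re M_r-\omega^2\tau_r)$ is a positive martingale. Suppose $\tau$ grows by at most $V$ between two stopping times. The maximal inequality with $\omega=z/V$ shows that $\re M$ rises by more than $z$ from its starting value with conditional probability at most $e^{-z^2/V}$. Taking $V=\Var\Psi$ gives \eqref{eq:tail}.

Let $r_0$ be the first $r<n$ with $\tau_{r+1}>\lambda^{-2}$, and let $r_0=n$ if there is none. This is a stopping time, and $\tau_{r_0}\le\lambda^{-2}$. So $\re M$ exceeds $1$ by time $r_0$ with probability at most $e^{-\lambda^2}$. Otherwise, $\Psi^\sharp>z$ requires both $r_0<n$ and a later rise of more than $z-1$. The first event has probability at most $\min\{1,\lambda^2\E e(\Psi)\}$, by \eqref{eq:tau}. Given $\F_{r_0}$, the second has probability at most $e^{-(z-1)^2}$.
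\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:info}]
Consider the probability density
\[
Q(u)=\frac{1-P}{\pi}e^{-|u|^2}+\frac{P}{\pi(1+|u|^2)^2},\qquad u\in\mathbb C .
\]
The differential entropy of $Y^n$ given $(W,E^n,H^n)$ is $n\log(\pi e)$. So the mutual information is at most $\sum_t\E\iota_t$, where $\iota_t=\E[-\log Q(Y_t)|\mathcal G_t]-\log(\pi e)$.

In each application of the lemma, $H_t$ is conditionally Gaussian with variance at most one. In general, put $g_t=\E[|H_t|^2|\mathcal G_t]$; we use the lemma only for $\sigma$-fields of this kind, and take $\Var(H_t|\mathcal G_t)\le1$ as part of its hypothesis. Thus $g_t\le1+|h_t|^2$ and $\E[|Y_t|^2|\mathcal G_t]=1+g_t|X_t|^2$. Keeping one term of $Q$ at a time, and using Jensen's inequality for the second, we get
\begin{align*}
\iota_t&\le2P+g_t|X_t|^2,\\
\iota_t&\le\lambda-1+2\log(2+g_t|X_t|^2)\le\lambda+1+g_t+2|X_t|^2 .
\end{align*}
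If $|h_t|^2\le\gamma$, the first bound gives $\iota_t\le2P+(1+\gamma)|X_t|^2$. In the other slots, use the first bound when $|X_t|\le1$ and the second when $|X_t|>1$. This gives
\[
\iota_t\le2P+3|X_t|^2+9\lambda\min(|X_t|^2,1)+2g_t\mathbf 1\{g_t>4\lambda\}.
\]
By Jensen's inequality, $\E e^{g_t/2}\le\E e^{|H_t|^2/2}=2$. So the last term has mean $O(\lambda P^2)=O(P)$. Summing over $t$ and using \eqref{eq:energy} proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{lem:search}}\label{app:search}
\begin{proof}
The first halves of the blocks of positive level are pairwise disjoint. We may therefore define $\hat H_v$ for every such block as if it were probed.

\emph{Accuracy of the probes.} Let slot $t$ lie in a level-$j$ block $v$, and consider the error $\hat H_v-\sum_{i\ge j}H^i_t$. Apart from noise of variance $1/\lambda$, it is a filtered version of $H$ with gain at most $2$. Off the spectrum of $H^*$, the gain is at most $2\pi/\lambda$ for $|\nu|\le1/(\lambda w_j)$, and at most $1/(w_j|\nu|)\le1/\lambda$ for $|\nu|\ge\lambda/w_j$. By \eqref{eq:guard}, the error has variance $o(1)$.

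There are at most $(m+1)F$ pairs $(v,t)$. A union bound thus gives a deterministic $\delta=o(1)$ such that, with probability $1-o(1)$, for all of them
\begin{equation}
\Big|\hat H_v-\sum_{i\ge j}H^i_t\Big|\le\delta\sqrt\lambda,\qquad|D_v|\le\frac{\eta\sqrt\lambda}m,\qquad|H_t|^2\le(2+\beta)\lambda .\label{eq:good}
\end{equation}

For a block $v$ of level $1\le j<k$ with first slot $t_v$, put $G_v=\re H^j_{t_v}+D_v$. These variables are $\mathcal N(0,(\theta_j+\vartheta)/2)$, and different levels are independent. Under \eqref{eq:good}, the left side of \eqref{eq:test} is within $2\delta\sqrt\lambda$ of $G_v$. Let $L^\pm$ be the set of leaves whose ancestors at all levels $1\le j<k$ satisfy $G_v\ge z_j\pm2\delta\sqrt\lambda$. Under \eqref{eq:good}, the set of open leaves contains $L^+$ and is contained in $L^-$. Since $\vartheta$ is bounded away from zero,
\[
p_j^\pm:=\Pr[G_v\ge z_j\pm2\delta\sqrt\lambda]=N^{-a_j+o(1)},\qquad
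\E|L^\pm|=2^{-k}F\prod_jp_j^\pm=N^{\beta-\eta+o(1)} .
\]
We take $\ell=\lfloor\E|L^+|/2\rfloor$.

\emph{Number of open leaves.} Let $R_j$ be the autocovariance of $H^j$. Call two level-$j$ blocks linked if they coincide or $|R_j(t_v-t_{v'})|>\lambda^{-2}$. The density $f_j$ vanishes for $|\nu|>1/w_j$, so sampling $H^j$ every $w_j$ slots overlaps at most three copies of it. The sampled process thus has spectral density at most $3\|f_j\|_\infty/w_j$, and Parseval's identity gives
\[
\sum_{q\in\mathbb Z}|R_j(qw_j)|^2\le3\|f_j\|_\infty/w_j .
\]
By \eqref{eq:dens}, the blocks linked to a given block contain at most $N^{y_{j+1}+o(1)}$ slots.

For unlinked blocks, the correlation coefficient of $G_v$ and $G_{v'}$ is at most $\rho=\lambda^{-2}/\vartheta$ in modulus. After standardization, their joint density at $(x,x')$ is at most
\[
\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{x^2+x'^2}{2(1+\rho)}\Big).
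\]
The standardized threshold is $O(\sqrt\lambda)$, and $\rho\lambda\to0$. So both variables exceed $z_j+2\delta\sqrt\lambda$ with probability at most $(1+o(1))(p_j^+)^2$.

Pairs of leaves whose ancestors are unlinked at every tested level therefore contribute at most $(1+o(1))(\E|L^+|)^2$ to $\E|L^+|^2$. If $i$ is the lowest level at which the ancestors are linked, both leaves lie in $L^+$ with probability at most $(1+o(1))\prod_jp_j^+\prod_{j<i}p_j^+$. By \eqref{eq:store}, these pairs contribute at most
\[
\E|L^+|\,N^{y_{i+1}-x_i+o(1)}\le\E|L^+|\,N^{\beta-2\eta+o(1)}=o\big((\E|L^+|)^2\big).
\]
By Chebyshev's inequality, $|L^+|\ge\ell$ with probability $1-o(1)$.

\emph{Cost of the probes.} Under \eqref{eq:good}, a block of level $j<k$ is probed only if its ancestors at the levels $j<i<k$ satisfy $G_v\ge z_i-2\delta\sqrt\lambda$. By \eqref{eq:sense}, the expected number of such blocks is at most
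\[
\frac F{w_j}\prod_{j<i<k}p_i^-=N^{\beta-\eta+x_{j+1}-y_j+o(1)}\le N^{\beta-2\eta+o(1)} .
\]
The same bound holds at level $k$, since $F/w_k\le F/w_{k-1}$. Each probe costs $\lambda$. By Markov's inequality, the total is at most $\ell/\lambda^3$ with probability $1-o(1)$.

\emph{Quality of the open leaves.} The remainder $V_t=H_t-\sum_{j=1}^{k-1}H^j_t$ has variance at most one and is independent of all the $G_v$. So the expected number of leaves in $L^-$ with $|V_t|>\eta\sqrt\lambda$ is at most $N^{-\eta^2}\E|L^-|=o(\ell)$. For any other open leaf, add the tests \eqref{eq:test} along its ancestors. The sum telescopes, and \eqref{eq:good} gives
\[
\re H_t\ge\sum_{j=1}^{k-1}z_j-(2\eta+2\delta)\sqrt\lambda\ge g+(\eta-2\delta)\sqrt\lambda .
\]
With probability $1-o(1)$ there are only $o(\ell)$ exceptional leaves. By the last bound in \eqref{eq:good}, they change the mean over the first $\ell$ open leaves by $o(\sqrt\lambda)$. This mean is therefore at least $g$.
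\end{proof}

\section{Proof of Lemma \ref{lem:battery}}\label{app:battery}
\begin{proof}
Let $K=\lceil\lambda B/\mu\rceil$, and let $S_i$ be the harvest in frame $i$ of a group. Define a counter by $Q_0=0$ and
\[
Q_{i+1}=\min(Q_i+S_i,B)-b\chi_i,\qquad\chi_i=\mathbf 1\{Q_i\ge b\}.
\]
Frame $i$ is active if $\chi_i=1$. For $u\ge0$ we have $\min(x-u+e,B)\ge\min(x+e,B)-u$. By induction, the battery holds at least $Q_i$ at the start of frame $i$. This proves the second property.

Since the arrivals lie in $[0,B]$, we have $\E S_i^2\le\mu^2+B\mu$. Also $S_i$ is independent of $Q_i$, and $Q_i\chi_i\ge Q_i-b$. Squaring $0\le Q_{i+1}\le Q_i+S_i-b\chi_i$ gives
\[
\E Q_{i+1}^2-\E Q_i^2\le-2(b-\mu)\E Q_i+3b^2+\mu^2+B\mu .
\]
Summing over the group,
\[
\frac1K\sum_{i<K}\E Q_i\le\frac{3b^2+\mu^2+B\mu}{2(b-\mu)}=o(B).
\]

For numbers $v_r\in[0,1]$, Bonferroni's inequalities give $\min(\sum_rv_r,1)\ge1-\prod_r(1-v_r)\ge\sum_rv_r-\sum_{r<r'}v_rv_{r'}$. Apply this to $Q_i/B$ and the arrivals of frame $i$ divided by $B$. We obtain
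\[
\E(Q_i+S_i-B)^+\le(\mu\,\E Q_i+\mu^2)/B,
\]
whose average over the group is $o(\mu)$. All harvested energy is either charged to an active frame, lost in this overflow, or left in $Q_K\le B$. Hence
\[
K\mu\ge b\sum_{i<K}\E\chi_i\ge K\mu(1-o(1))-B=K\mu(1-o(1)),
\]
which proves the first property.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bz} S.~Borade and L.~Zheng, ``Wideband fading channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~12, 2010.
\bibitem{aeg} M.~S.~H.~Abad, O.~Ercetin, and D.~G\"und\"uz, ``Channel sensing and communication over a time-correlated channel with an energy harvesting transmitter,'' arXiv:1703.10519, 2017.
\bibitem{ztm} L.~Zheng, D.~N.~C.~Tse, and M.~M\'edard, ``Channel coherence in the low-SNR regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~3, 2007.
\bibitem{lt} A.~Laourine and L.~Tong, ``Betting on Gilbert-Elliot channels,'' \emph{IEEE Trans. Wireless Commun.}, vol.~9, no.~2, 2010.
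\bibitem{sno} D.~Shaviv, P.-M.~Nguyen, and A.~\"Ozg\"ur, ``Capacity of the energy-harvesting channel with a finite battery,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~11, 2016.
\bibitem{sh} V.~Sethuraman and B.~Hajek, ``Capacity per unit energy of fading channels with a peak constraint,'' arXiv:cs/0504085, 2005.
\bibitem{swhl} V.~Sethuraman, L.~Wang, B.~Hajek, and A.~Lapidoth, ``Low SNR capacity of noncoherent fading channels,'' arXiv:0712.2872, 2007.
\bibitem{ah} M.~Agarwal and M.~L.~Honig, ``Wideband fading channel capacity with training and partial feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~10, 2010.
\bibitem{hrs} G.~Hariharan, V.~Raghavan, and A.~M.~Sayeed, ``Capacity of sparse wideband channels with partial channel feedback,'' arXiv:0801.3521, 2008.
\bibitem{aha} M.~Agarwal, M.~Honig, and B.~Ata, ``Adaptive training for correlated fading channels with feedback,'' arXiv:0908.1264, 2009.
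\bibitem{lm} A.~Lapidoth and S.~M.~Moser, ``Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~10, 2003.
\bibitem{zm} M.~A.~Zafer and E.~Modiano, ``A calculus approach to energy-efficient data transmission with quality-of-service constraints,'' \emph{IEEE/ACM Trans. Netw.}, vol.~17, no.~3, 2009.
\bibitem{ty} K.~Tutuncuoglu and A.~Yener, ``Optimum transmission policies for battery limited energy harvesting nodes,'' \emph{IEEE Trans. Wireless Commun.}, vol.~11, no.~3, 2012.
\bibitem{der} B.~Derrida, ``A generalization of the random energy model which includes correlations between energies,'' \emph{J. Physique Lett.}, vol.~46, 1985.
\bibitem{bk} A.~Bovier and I.~Kurkova, ``Derrida's generalized random energy models 2: models with continuous hierarchies,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~40, 2004.
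\bibitem{abm} L.~Addario-Berry and P.~Maillard, ``The algorithmic hardness threshold for continuous random energy models,'' \emph{Math. Stat. Learn.}, vol.~2, 2019.
\end{thebibliography}

\end{document}
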